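\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cav}{\mathcal{C}_{\mathrm{av}}}
\newcommand{\Cpk}{\mathcal{C}_{\mathrm{pk}}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}
\title{The Exact Worst-Case Power Penalty of an Amplitude Constraint in Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the scalar AWGN channel, a peak power 6.303 dB above $P$ achieves every rate that the average power $P$ achieves. We find the exact counterpart of this number for real, single-antenna Gaussian interference channels, whose capacity regions are unknown. If the total interference-to-noise ratio at each receiver is at most $\rho$, then the peak power $P/\gamma(\rho)$ achieves the whole average-power capacity region, for any number of users and any gains. The function $\gamma$ is an explicit maximum over one variable. For every $\rho$, no smaller peak power works for all such channels. The penalty $1/\gamma(\rho)$ equals $\pi e/2$ at $\rho=0$ and grows as $2\ln\rho$. No constant penalty suffices even when there are only three users.
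\end{abstract}
\begin{IEEEkeywords}
Capacity region, amplitude constraint, interference channel, entropy power
\end{IEEEkeywords}

\section{Introduction}
Shannon \cite{Shannon} proved that the scalar Gaussian channel with unit noise and amplitude limit $A$ has capacity at least
\begin{equation}\label{shannon}
\frac12\log\left(1+\frac{2A^2}{\pi e}\right).
\end{equation}
The optimal input is discrete \cite{Smith}, and no general closed form for the capacity is known. An analytic upper bound was given in \cite{McKellips} and sharpened in \cite{Thangaraj}. Rassouli and Clerckx \cite{RC} improved it again by tuning the variance of the tails of a test density. These bounds approach (\ref{shannon}) as $A\to\infty$, so the worst-case price of the amplitude constraint on one link is known. A peak power of $\frac{\pi e}{2}P$ always does as well as an average power of $P$, and the factor $\frac{\pi e}{2}$, or 6.303 dB, cannot be lowered. Vector channels are proposed in \cite{RC} as the next step, and bounds for a single MIMO link can be found in \cite{Dytso}.

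Here we determine the price when the inputs belong to separate links that interfere. The capacity region is then unknown under either constraint, so there are no formulas to compare. Nor can the inputs simply be replaced by i.i.d.\ uniform ones, because good codes may depend on aligning their interference \cite{Motahari}. The closest comparison that we know of is that of Bresler and Tse \cite{BT}, who pass from an average to a peak constraint at the cost of a constant number of bits. This does not give a power factor, since extra power may buy almost no rate when interference dominates. For one link, Polyanskiy and Wu \cite{PWpapr} showed that the peak power must grow logarithmically as the gap to capacity closes. Their result keeps the average constraint in force, whereas we remove it.

We find the worst-case power factor exactly, as a function of the interference-to-noise ratio (INR). The main step extends Shannon's entropy power bound to all codes for the interference channel. A bounded random variable with entropy power $N$ and variance $v$ can be used to carry \emph{any} code of average power $N$. The excess power $v-N$ acts as white noise at the unintended receivers and costs nothing at the intended one.

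The proof uses the Gaussian comparison theorem of Aras and Courtade \cite{AC}, which builds on the forward-reverse Brascamp--Lieb inequality \cite{LCCV}. It also borrows Bussgang's decomposition of a distorted Gaussian signal \cite{Bussgang} and the Wasserstein continuity argument of \cite{PW}.

Section \ref{prelim} fixes the model and lists the known facts that are used. Section \ref{main} states and proves the theorems. Section \ref{num} evaluates the penalty, and Section \ref{concl} lists what remains open. Three lemmas are proved in the appendices.

\section{Preliminaries}\label{prelim}
The $K$-user Gaussian interference channel is
\begin{equation}\label{channel}
Y_k=\sum_{j=1}^K H_{kj}X_j+Z_k,\qquad k=1,\dots,K,
\end{equation}
with fixed real gains and memoryless noises $Z_k\sim\mathcal N(0,1)$. Transmitter $k$ has an independent message for receiver $k$. There is no feedback, and the average error probability is used. Put
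\[
\beta_k=\sum_{j\ne k}H_{kj}^2 .
\]

Let $\Cpk(A)$ be the capacity region when all input symbols lie in $[-A,A]$ and no other constraint is imposed. Let $\Cav(P)$ be the region when each codeword of length $n$ has energy at most $nP$. The INR at receiver $k$ is then $P\beta_k$. We write $\Cav(P;(\sigma_k^2))$ when the noise variances are $\sigma_k^2$. Unequal transmit powers can be absorbed into the gains.

Logarithms are natural, and $\psi$ and $Q$ are the standard Gaussian density and tail function. Vectors are in bold, and $|\cdot|$ is the Euclidean norm. The entropy power of a real random variable is $N(X)=e^{2h(X)}/(2\pi e)$, where $h(X)=-\infty$ if $X$ has no density. We use five known facts.

\emph{F1.} Each region is closed and convex. It is the closure of the set of tuples with $R_k\le\frac1nI(\bv X_k;\bv Y_k)$, over all $n$ and all independent inputs $\bv X_k\in\R^n$ that obey the constraint \cite{Ahlswede}. By convexity, the inputs may also be conditionally independent given a time-sharing variable, on which the mutual informations are then conditioned.

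\emph{F2.} Multiplying a noise variance by $s\ge1$ lowers the corresponding rate in F1 by at most $\frac12\log s$. Indeed, the output entropy increases, while for the interference $\bv V$ we have $I(\bv V;\bv V+\sqrt s\bv Z)\le I(\bv V;\bv V+\bv Z)$. Hence the regions are continuous in $A$ and in the noise variances.

\emph{F3.} For a function $m\ge0$, put $\bar m(y)=\E\,m(S,y)$. The non-negativity of relative entropy gives the mismatched decoding bound (see \cite{MKLS})
\begin{equation}\label{mismatch}
I(S;Y)\ge\E\log m(S,Y)-\E\log\bar m(Y).
\end{equation}

\emph{F4.} Entropy is upper semicontinuous under weak convergence with bounded second moments \cite[Lemma 10]{AC}.

\emph{F5.} Let $X_1,X_2$ be real random variables with finite entropies and variances, and let $G_1,G_2$ be Gaussian with $h(G_i)=h(X_i)$. For any finitely many $d_j>0$ and $a_j,b_j\in\R$,
\begin{multline}\label{AC}
\max\sum_jd_jh(a_jX_1+b_jX_2)\\
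\ge\max\sum_jd_jh(a_jG_1+b_jG_2).
\end{multline}
Each maximum is over all couplings of the two marginals and is attained. This is the scalar case of \cite[Theorem 18]{AC}.

\section{Main results}\label{main}
For $\rho\ge0$, define
\begin{equation}\label{gamma}
\gamma(\rho)=\sup_{X:\,|X|\le1}\big\{(1+\rho)N(X)-\rho\Var X\big\}.
\end{equation}

\begin{theorem}\label{t1}
Let $\rho\ge0$ and $P,A>0$.
\begin{enumerate}
\item If $A^2\ge P/\gamma(\rho)$, then
\begin{equation}\label{incl}
\Cav(P)\subseteq\Cpk(A)
\end{equation}
for every $K$ and every channel (\ref{channel}) with $\max_kP\beta_k\le\rho$.
\item If $A^2<P/\gamma(\rho)$, then for all sufficiently large $K$ there is a channel with $P\beta_1=\dots=P\beta_K=\rho$ for which (\ref{incl}) fails.
\item With $p_\alpha=1-2Q(\alpha)$ and $m_\alpha=1-2\alpha\psi(\alpha)/p_\alpha$,
\begin{equation}\label{formula}
\gamma(\rho)=\max_{\alpha\ge0}\frac{(1+\rho)\,p_\alpha^2e^{m_\alpha-1}-\rho\,m_\alpha}{\alpha^2}>0,
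\end{equation}
where the value at $\alpha=0$ is the limit. Moreover, $1/\gamma(0)=\pi e/2$, and $1/\gamma(\rho)\sim2\log\rho$ as $\rho\to\infty$.
\end{enumerate}
\end{theorem}

In particular, every channel (\ref{channel}) satisfies
\[
\Cav\big(\gamma(\rho)A^2\big)\subseteq\Cpk(A)\subseteq\Cav(A^2)
\]
with $\rho=A^2\max_k\beta_k$. Part 1 follows from an inner bound which reduces to (\ref{shannon}) for $K=1$ and a uniform $X$.

\begin{theorem}\label{t2}
Let $X\in[-A,A]$ have mean zero, variance $v$ and entropy power $N>0$. For every channel (\ref{channel}),
\begin{equation}\label{epi}
\Cav\big(N;(1+(v-N)\beta_k)\big)\subseteq\Cpk(A).
\end{equation}
\end{theorem}

The channels in part 2 have many users, but the penalty is already unbounded with three.

\begin{theorem}\label{t3}
For all $P,A>0$, there is a channel (\ref{channel}) with $K=3$ for which (\ref{incl}) fails.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t2}]
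After rescaling the inputs and gains, we may assume $N=1$.

\emph{Step 1: a scalar coupling.} We represent $X$ as a Gaussian variable plus a distortion, no multiple of which reduces the entropy.

\begin{lemma}\label{l1}
There is a coupling of $X$ and $G\sim\mathcal N(0,1)$ such that $W=X-G$ satisfies
\begin{equation}\label{key}
h(G+cW)\ge h(G)\qquad\text{for all }c\in\R .
\end{equation}
\end{lemma}

See Appendix \ref{a1} for the proof. By (\ref{key}), $\Var(G+cW)\ge1$ for all $c$. Hence $\E[GW]=0$ and $\E W^2=v-1$.

Add to $W$ an independent variable that is uniform on $[-\eta,\eta]$, and call the sum $W$ from now on. This preserves (\ref{key}) and $\E W=\E[GW]=0$. Now $W$ has a bounded conditional density $\kappa(w|g)$ given $G$, the entropy $h(W|G)$ is finite, and
\[
|G+W|\le A+\eta,\qquad\omega:=\E W^2=v-1+\eta^2/3 .
\]
By F2, it suffices to show that every tuple $(R_k)\in\Cav(1;(1+\omega\beta_k))$ lies in $\Cpk(A+\eta)$. We call the channel with noise variances $1+\omega\beta_k$ the \emph{reference channel}.

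\emph{Step 2: the bounded inputs.} Fix $\varepsilon>0$. By F1, there are independent inputs of some length $\ell$ and energy at most $\ell$ whose mutual informations on the reference channel are at least $(\ell+1)(R_k-\varepsilon)$. Subtract their means. Append to each an independent symmetric binary symbol, of the size that makes its expected energy exactly $\ell+1$. Neither operation reduces the mutual informations.

Concatenate i.i.d.\ copies of these blocks to obtain $\bv X_1,\dots,\bv X_K\in\R^n$. All limits below are taken as $n\to\infty$ through multiples of $\ell+1$, with everything else fixed. The $\bv X_j$ are nonzero and have uniformly bounded entries, and in probability
\begin{equation}\label{orth}
\tfrac1n\ip{\bv X_i}{\bv X_j}\to\delta_{ij}.
\end{equation}

Let $O$ be a Haar orthogonal $n\times n$ matrix. Let $\chi_1,\dots,\chi_K$ be chi variables with $n$ degrees of freedom. These are independent of each other and of the $\bv X_j$. Put
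\[
\hat{\bv X}_j=\chi_j\bv X_j/|\bv X_j|,\qquad\bv G_j=O\hat{\bv X}_j .
\]
Each $\bv G_j$ is exactly standard Gaussian, and $\E|\hat{\bv X}_j-\bv X_j|^2=o(n)$.

Transmitter $j$ uses private randomness to draw $\bv W_j$ from the product density $\kappa^n(\cdot|\bv G_j)$, and it sends $\bv G_j+\bv W_j$. The coordinates of $(\bv G_j,\bv W_j)$ are i.i.d.\ copies of $(G,W)$, so the amplitude is at most $A+\eta$ almost surely. Given $O$, which serves as the time-sharing variable, the $K$ inputs are independent.

\emph{Step 3: the distortions of the other users.} Fix $k$ with $H_{kk}\ne0$, since otherwise $R_k=0$. After division by $H_{kk}$, its output is
\[
\bv Y=\sum_jb_j(\bv G_j+\bv W_j)+\sigma\bv Z,
\]
where $b_j=H_{kj}/H_{kk}$ and $\sigma=1/|H_{kk}|$. Define
\begin{gather*}
\bv T=\sum_{j\ne k}b_j\bv W_j+\sigma\bv Z,\qquad\sigma_*^2=\sigma^2+\omega\sum_{j\ne k}b_j^2,\\
\bv U=O^{\mathsf T}(\bv Y-\bv W_k)=\sum_jb_j\hat{\bv X}_j+O^{\mathsf T}\bv T .
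\end{gather*}
We claim that there is a standard Gaussian $\bv Z^\circ$, independent of $(\bv X_j)_j$, such that
\begin{equation}\label{close}
\E|\bv U-\bv U^\circ|^2=o(n),\qquad\bv U^\circ:=\sum_jb_j\bv X_j+\sigma_*\bv Z^\circ .
\end{equation}
The vector $\bv U^\circ$ is the normalized output of the reference channel, so $I(\bv X_k;\bv U^\circ)\ge n(R_k-\varepsilon)$.

We use the following observation twice. Suppose that some data determine a subspace $L$ of fixed dimension. Suppose that, given the data, the law of $\bv B$ is invariant under the orthogonal maps that fix $L$ pointwise. Write $\bv B_L$ for its projection on $L$, and assume that $|\bv B|^2/n\to s^2$ and $|\bv B_L|^2/n\to0$ in mean. Then
\begin{equation}\label{sph}
\E|\bv B-s\boldsymbol\Gamma|^2=o(n)
\end{equation}
for some standard Gaussian $\boldsymbol\Gamma$ independent of the data. To construct $\boldsymbol\Gamma$, take the direction of $\bv B-\bv B_L$, which is uniform in $L^\perp$. Give it an independent chi-distributed length, and add an independent standard Gaussian vector in $L$.

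First let $i\ne j$. Apply (\ref{sph}) to $\bv B=\bv G_j$, with data $\bv G_i$ and $L=\R\bv G_i$. By (\ref{orth}), $\bv G_j$ is within mean square distance $o(n)$ of a standard Gaussian vector independent of $\bv G_i$. Therefore, for Lipschitz functions $f_1,f_2$ applied coordinatewise,
\begin{equation}\label{lln}
\tfrac1n\ip{f_1(\bv G_i)}{f_2(\bv G_j)}\to\E f_1(G)\,\E f_2(G)
\end{equation}
in mean. Both vectors are exactly standard Gaussian, so approximation and the Cauchy--Schwarz inequality extend (\ref{lln}) to all $f_1,f_2$ that are square integrable under the law of $G$.

We apply this to the identity and to $\mu(g)=\E[W|G=g]$, which both have mean zero. Given all the $\bv G_i$ and the other $\bv W_i$, the vector $\bv W_j-\mu(\bv G_j)$ has independent centered entries of variance at most $(A+\eta)^2$. Its inner products with $\bv G_i$, $\mu(\bv G_i)$ and $\bv W_i$ are thus $o(n)$ in probability. For $i=j$ we use the law of large numbers. Altogether, for all $i,j$,
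\[
\tfrac1n\ip{\bv G_i}{\bv W_j}\to0,\qquad\tfrac1n\ip{\bv W_i}{\bv W_j}\to\omega\delta_{ij}
\]
in probability. Hence $|\bv T|^2/n\to\sigma_*^2$ and $\ip{O^{\mathsf T}\bv T}{\hat{\bv X}_i}/n\to0$.

From now on, let $L$ be the span of $\bv X_1,\dots,\bv X_K$, enlarged by a fixed rule to dimension $K$ if necessary. By (\ref{orth}), $|(O^{\mathsf T}\bv T)_L|^2/n\to0$ in probability. The limits of the squared norms also hold in mean, because $|\bv T|^2/n$ is uniformly integrable. Multiplying $O$ on the right by an orthogonal map that fixes $L$ pointwise changes none of the $\bv G_j$. So (\ref{sph}) applies to $\bv B=O^{\mathsf T}\bv T$ with data $(\bv X_j)_j$, and it gives (\ref{close}).

\emph{Step 4: the user's own distortion.} The receiver does not know $\bv W_k$, so it cannot form $\bv U$. The next two lemmas show that, because of (\ref{key}), this costs no rate. They are proved in Appendices \ref{a2} and \ref{a3}.

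\begin{lemma}\label{l2}
There are a constant $\Lambda$ and continuous functions $t_n:\R^n\times\R^n\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] For all large $n$,
\[
\E\log t_n(\bv G_k,\bv W_k)\ge-n\big(h(W|G)+\varepsilon\big).
\]
\item[(b)] For every $c\in\R$ and $\bv s\in\R^n$, there is a probability density $F$ on $\R^n$ such that, for all $\bv w,\bv w'$,
\begin{gather*}
t_n(\bv s-c\bv w,\bv w)\le F(\bv w),\\
|\log F(\bv w)-\log F(\bv w')|\le\Lambda\|\bv w-\bv w'\|_1 .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l3}
Let $n\ge K+3$, and let $O$ have the Haar law conditioned on its restriction to a $K$-dimensional subspace $L$. For every $\bv y\in\R^n$ and every probability kernel $\nu(d\bv x|\bv u)$ on $\R^n$,
\begin{multline}\label{rot}
\iint e^{-|\bv u|^2/n}\,\E\,t_n(O\bv x,\bv y-O\bv u)\,\nu(d\bv x|\bv u)\,d\bv u\\
\le e^\Lambda n^{K+2}(\pi n)^{K/2+1}.
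\end{multline}
\end{lemma}

Let $p$ and $\bar p$ be the densities of $\bv U^\circ-\bv X_k$ and $\bv U^\circ$. The information density of the reference channel is
\[
\imath(\bv x,\bv u)=\log p(\bv u-\bv x)-\log\bar p(\bv u).
\]
We apply (\ref{mismatch}), conditionally on $O$, to $S=(\bv X_k,\chi_k,\bv W_k)$. For a candidate $(\bv x,\chi,\bv w)$ and an output $\bv y$, put $\hat{\bv x}=\chi\bv x/|\bv x|$ and $\bv u=O^{\mathsf T}(\bv y-\bv w)$, and take
\begin{equation}\label{metric}
m=e^{\imath(\bv x,\bv u)-|\bv u|^2/n}\,\frac{t_n(O\hat{\bv x},\bv w)}{\kappa^n(\bv w|O\hat{\bv x})}.
\end{equation}
We set $m=0$ where the denominator vanishes.

Consider the first term of (\ref{mismatch}). At the true input, $\bv u=\bv U$. Each of $p$ and $\bar p$ is the density of some $\bv B+\sigma_*\bv Z^\circ$ with $|\bv B|\le C\sqrt n$, where $C$ does not depend on $n$. The gradient of its logarithm at $\bv u$ is
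\[
\sigma_*^{-2}\big(\E[\bv B\,|\,\bv B+\sigma_*\bv Z^\circ=\bv u]-\bv u\big),
\]
which has norm at most $\sigma_*^{-2}(C\sqrt n+|\bv u|)$. As in \cite{PW}, the Cauchy--Schwarz inequality and (\ref{close}) now give
\[
\E\,\imath(\bv X_k,\bv U)=\E\,\imath(\bv X_k,\bv U^\circ)+o(n)\ge n(R_k-\varepsilon)-o(n).
\]
Also $\E|\bv U|^2/n$ is bounded, and $\E\log\kappa^n(\bv W_k|\bv G_k)=-nh(W|G)$. With Lemma \ref{l2}(a), we obtain
\begin{equation}\label{first}
\E\log m\ge n(R_k-2\varepsilon)-o(n).
\end{equation}

Consider the second term. Averaging (\ref{metric}) over the candidate cancels $\kappa^n$. We then change variables from $\bv w$ to $\bv u$, with unit Jacobian. For each $\bv u$, the measure $e^{\imath(\bv x,\bv u)}P_{\bv X_k}(d\bv x)P_{\chi_k}(d\chi)$ has total mass one and does not depend on $O$. Let $\nu(\cdot|\bv u)$ be the law of $\hat{\bv x}$ under it. Then
\[
\bar m(O,\bv y)\le\iint e^{-|\bv u|^2/n}\,t_n(O\hat{\bv x},\bv y-O\bv u)\,\nu(d\hat{\bv x}|\bv u)\,d\bv u .
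\]
Condition on all the true $\bv X_j,\chi_j,\bv W_j$, on $\bv Z$, and on the restriction of $O$ to $L$. This determines $\bv Y$. The $\bv W_j$ depend on $O$ only through that restriction, so $O$ has the conditional law required by Lemma \ref{l3}. By Jensen's inequality,
\begin{equation}\label{second}
\E\log\bar m(O,\bv Y)\le\log\E\,\bar m(O,\bv Y)\le C'\log n,
\end{equation}
where $C'$ does not depend on $n$.

Given $O$, the output depends on $S$ only through the transmitted vector. Thus (\ref{first}) and (\ref{second}) yield
\[
I(\bv G_k+\bv W_k;\bv Y|O)\ge n(R_k-2\varepsilon)-o(n)
\]
for every $k$, with the same inputs. Since $\varepsilon$ is arbitrary, F1 gives $(R_k)\in\Cpk(A+\eta)$.
\end{proof}

Inequality (\ref{key}) is needed for every real $c$, and not only for $c=1$. In Lemma \ref{l3}, $c$ is the regression coefficient of a competing input on its reference output. We have no control over this coefficient for an unknown code.

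\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Part 3.} Symmetric decreasing rearrangement of a density on $[-1,1]$ preserves its entropy and the amplitude constraint, and does not increase its variance. In (\ref{gamma}) we may therefore take $X$ symmetric with variance at most $1/3$.

For such a variance, the entropy is maximized by a density proportional to $e^{-\alpha^2x^2/2}$ on $[-1,1]$, with $\alpha\ge0$. This density has variance $m_\alpha/\alpha^2$ and entropy power $N_\alpha/\alpha^2$, where $N_\alpha=p_\alpha^2e^{m_\alpha-1}$. The objective becomes $(N_\alpha-\rho D_\alpha)/\alpha^2$, with $D_\alpha=m_\alpha-N_\alpha$.

As $\alpha\to\infty$, we have $(1-m_\alpha)^2=o(Q(\alpha))$. Hence $N_\alpha\to1$ and $D_\alpha\sim4Q(\alpha)$. The objective is thus positive for large $\alpha$ and tends to zero, so its maximum is attained and positive. Variables with $N(X)=0$ are irrelevant. This proves (\ref{formula}). For $\rho=0$ the uniform law is optimal and gives $2/(\pi e)$.

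Now let $\rho\to\infty$. The choice $\alpha^2=2\log\rho$ makes $\rho D_\alpha\to0$, so $\gamma(\rho)\ge(1-o(1))/(2\log\rho)$. Conversely, a maximizer has $D_\alpha/N_\alpha<1/\rho$. This ratio extends to a positive continuous function on $[0,\infty)$. Hence the maximizer tends to infinity and satisfies $\alpha^2\ge(2-o(1))\log\rho$. Since $N_\alpha\le1$, the matching upper bound follows.

\emph{Part 1.} It suffices to treat $A^2=P/\gamma(\rho)$. Scale the symmetric maximizer of (\ref{gamma}) to $[-A,A]$. Its entropy power and variance satisfy $N=P+\rho(v-N)$. Therefore
\[
1+(v-N)\beta_k\le1+(v-N)\rho/P=N/P .
\]
By Theorem \ref{t2}, $\Cpk(A)$ contains the region with power $N$ and all noise variances $N/P$. That region is $\Cav(P)$.

\emph{Part 2.} Normalize $P=1$. Take $H_{kk}=M$ and $H_{kj}=b=\sqrt{\rho/(K-1)}$ for $j\ne k$. Gaussian inputs, with interference treated as noise, show that $\Cav(1)$ contains a tuple with
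\begin{equation}\label{tin}
\sum_kR_k\ge K\log M-\frac K2\log(1+\rho).
\end{equation}

We bound the sum rate in $\Cpk(A)$. Let $\bv X_k\in[-A,A]^n$ be independent, and let $\bv V_k=b\sum_{j\ne k}\bv X_j+\bv Z_k$. Fix $\eta>0$ with $\rho\eta^2<1$. Put $\bv T_k=\bv X_k+\eta\bv Z_k'$, with new independent standard Gaussian vectors $\bv Z'_k$. Then
\begin{align*}
h(\bv Y_k)&\le h(M\bv T_k+\bv V_k)\\
&=h(M\bv T_k)+I(\bv V_k;M\bv T_k+\bv V_k)\\
&\le h(M\bv T_k)+I(\bv V_k;M\eta\bv Z_k'+\bv V_k)\\
&\le h(\bv T_k)+n\log M+n\epsilon_M,
\end{align*}
where $\epsilon_M=\frac12\log\big(1+(1+\rho A^2)/(M\eta)^2\big)$.

The vector $\bv V_k$ has the same law as $\bv V_k'=b\sum_{j\ne k}\bv T_j+\sqrt{1-\rho\eta^2}\,\bv Z_k$. Let $\mathcal F_i$ consist of the first $i-1$ coordinates of all the $\bv T_j$. By the chain rule,
\[
h(\bv T_k)=\sum_ih(T_{k,i}|\mathcal F_i),\quad h(\bv V_k)\ge\sum_ih(V'_{k,i}|\mathcal F_i).
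\]
Given $\mathcal F_i$, the symbols $X_{1,i},\dots,X_{K,i}$ are still independent, and they are independent of the noises at time $i$. Since $I(\bv X_k;\bv Y_k)=h(\bv Y_k)-h(\bv V_k)$, every tuple in $\Cpk(A)$ satisfies
\begin{equation}\label{outer}
\sum_kR_k\le K\log M+K\epsilon_M+\Phi,
\end{equation}
where
\[
\Phi=\sup\sum_k\Big[h(X_k+\eta Z)-h\Big(b\sum_{j\ne k}X_j+Z\Big)\Big].
\]
The supremum is over independent scalars $X_j\in[-A,A]$, and $Z$ is an independent standard Gaussian. Note that $\Phi$ does not depend on $M$. By (\ref{tin}) and (\ref{outer}), if (\ref{incl}) holds for all $M$, then
\begin{equation}\label{need}
\Phi\ge-\frac K2\log(1+\rho).
\end{equation}

Assume that $A^2\gamma(\rho)<1$. By (\ref{gamma}), every $X\in[-A,A]$ has $(1+\rho)N(X)\le A^2\gamma(\rho)+\rho\Var X$. Put $\phi(v)=\frac12\log\big(2\pi e(1+\rho v)\big)$. As $\Var X\le A^2$, there is a $\delta>0$ such that every such $X$ satisfies
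\[
h(X)\le\phi(\Var X)-\tfrac12\log(1+\rho)-3\delta .
\]
The laws on $[-A,A]$ form a weakly compact set. By F4, we can therefore fix $\eta$ so small that all of them satisfy
\begin{equation}\label{single}
h(X+\eta Z)\le\phi(\Var X)-\tfrac12\log(1+\rho)-2\delta .
\end{equation}

Let $\bar v=\frac1K\sum_j\Var X_j$. For all large $K$, uniformly in the inputs and in $k$,
\begin{equation}\label{clt}
h\Big(b\sum_{j\ne k}X_j+Z\Big)\ge\phi(\bar v)-\delta .
\end{equation}
Otherwise, take a sequence of counterexamples with $K\to\infty$ and $\bar v\to v$. By Lindeberg's theorem, the centered interference $B$ converges weakly to $\mathcal N(0,\rho v)$. Since $h(B+Z)=h(Z)+I(B;B+Z)$ and mutual information is lower semicontinuous, $\liminf h(B+Z)\ge\phi(v)$. This is a contradiction.

By (\ref{single}), (\ref{clt}) and the concavity of $\phi$, we get $\Phi\le-\frac K2\log(1+\rho)-K\delta$. This violates (\ref{need}), so (\ref{incl}) fails for some $M$.
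\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $P=1$, and suppose that (\ref{incl}) holds for all three-user channels. Then (\ref{need}) holds with $K=3$ and $\eta^2=1/(2\rho)$, for every $\rho>0$. Write $T_k=X_k+\eta Z'_k$, and put $S_k=(T_i+T_j)/\sqrt2$ for $\{i,j,k\}=\{1,2,3\}$. The variable $b(X_i+X_j)+Z$ has the law of $\sqrt\rho\,(S_k+\eta Z)$. Since $\frac32\log(1+1/\rho)<2/\rho$, there are inputs with
\begin{equation}\label{three}
\sum_k\Delta_k+\sum_k\big[h(S_k+\eta Z)-h(S_k)\big]\le\frac2\rho,
\end{equation}
where $\Delta_k=h(S_k)-\frac12h(T_i)-\frac12h(T_j)$.

By the entropy power inequality, $\Delta_k\ge0$, and the $k$th bracket is at least $\frac12\log\big(1+1/(2\rho\Var S_k)\big)$. As $\rho\to\infty$, it follows that $\Delta_3\to0$ and $\liminf\Var S_3\ge1/8$.

We finish with a compactness argument in the manner of \cite{CS}. Along a subsequence, $X_1$ and $X_2$ converge weakly to $X_1^*,X_2^*\in[-A,A]$. By de Bruijn's identity and the Fisher information inequality \cite{Stam}, $\Delta_3$ does not increase when $\eta$ is raised to $1$. With unit noise added to variables in a fixed interval, entropy is weakly continuous. Hence $X_1^*+Z_1'$ and $X_2^*+Z_2'$ give equality in the entropy power inequality, so they are Gaussian \cite{CS}.

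Their characteristic functions show that $X_1^*$ and $X_2^*$ are Gaussian or constant. Being bounded, they are constant. Thus $\Var S_3\to0$ along the subsequence, a contradiction.
\end{proof}

\section{Numerical results}\label{num}
Table \ref{tab} gives rounded values of the penalty from (\ref{formula}), with a nearly optimal $\alpha$ for each INR. This parameter is the point, in standard deviations, at which the Gaussian density is truncated. The best marginal is uniform without interference and becomes closer to Gaussian as the INR grows.

Tuning $\alpha$ is necessary. With $\alpha=0$, the objective in (\ref{formula}) is positive only for $\rho<6/(\pi e-6)\approx2.36$.

\begin{table}[t]
\centering
\caption{Worst-case power penalty}\label{tab}
\begin{tabular}{l|ccccc}
\hline
INR $\rho$ (dB)&$-\infty$&0&10&20&30\\
$\alpha$&0&1.5&2.6&3.4&4.0\\
$1/\gamma(\rho)$ (dB)&6.3&7.4&9.5&11.3&12.6\\
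\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{concl}
Over all real, single-antenna Gaussian interference channels with INR at most $\rho$, the worst-case ratio of peak to average power needed to preserve the capacity region is exactly $1/\gamma(\rho)$. The proof converts arbitrary codes, so it needs no description of either region. It does not give an efficient encoder or decoder.

The best factor for a fixed number of users remains open. In particular, we do not know whether it is bounded in $\rho$ for two users. Complex inputs and multiple antennas are not treated here.

\appendices
\section{Proof of Lemma \ref{l1}}\label{a1}
The set $\Pi$ of couplings of $G$ and $X$ is convex and weakly compact. For each $c$, the function $\pi\mapsto h_\pi(G+cW)$ is concave and bounded above on $\Pi$. It is upper semicontinuous by F4. By the finite intersection property, it suffices to satisfy (\ref{key}) for finitely many values $c_1,\dots,c_J$.

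Let $\mathcal D$ be the set of $y\in\R^J$ for which some $\pi\in\Pi$ has $y_j\le h_\pi(G+c_jW)$ for all $j$. This set is closed, convex, bounded above, and stable under decreasing any coordinate. The independent coupling shows that it is nonempty.

Suppose that $(h(G),\dots,h(G))\notin\mathcal D$. Strict separation gives $d_j\ge0$ with
\[
\sup_{y\in\mathcal D}\sum_jd_jy_j<h(G)\sum_jd_j .
\]
Since $\mathcal D$ is bounded above, we may increase the $d_j$ slightly to make them all positive.

Apply (\ref{AC}) to the forms $G+c_jW=(1-c_j)G+c_jX$. Since $N(X)=1$, both comparison variables are standard Gaussian. Coupling them to be equal shows that the right side of (\ref{AC}) is at least $h(G)\sum_jd_j$. So some $\pi$ has
\[
\sum_jd_jh_\pi(G+c_jW)\ge h(G)\sum_jd_j .
\]
These entropies are all finite and form a point of $\mathcal D$. This contradicts the separation.\hfill$\square$

\section{Proof of Lemma \ref{l2}}\label{a2}
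For $\theta\in[-\frac\pi2,\frac\pi2]$, let $S_\theta=G\cos\theta+W\sin\theta$. If $|\theta|<\frac\pi2$ and $c=\tan\theta$, then (\ref{key}) gives
\begin{equation}\label{cond}
h(W|S_\theta)=h(G,W)-h(G+cW)\le h(W|G).
\end{equation}
At the two endpoints, $h(W|S_\theta)=-\infty$.

Fix $\delta>0$ and $\theta$, and let $\lambda(w)=\frac12e^{-|w|}$. Then
\[
D(P_{W,S_\theta}\|\lambda\times P_{S_\theta})=-\E\log\lambda(W)-h(W|S_\theta),
\]
where both sides are $+\infty$ at the endpoints. By (\ref{cond}) and the Donsker--Varadhan formula, there is a bounded Lipschitz function $f$ such that
\begin{multline*}
\E f(W,S_\theta)-\log\E\,\zeta(S_\theta)\\
\ge-\E\log\lambda(W)-h(W|G)-\delta,
\end{multline*}
where $\zeta(s)=\int\lambda(w)e^{f(w,s)}dw$. Define the test density $q_\theta(w|s)=\lambda(w)e^{f(w,s)}/\zeta(s)$. Its logarithm is Lipschitz in each variable, with some constant $\Lambda_\theta\ge1$. By Jensen's inequality,
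\begin{equation}\label{test}
\E\log q_\theta(W|S_\theta)\ge-h(W|G)-\delta .
\end{equation}

Choose $\theta_1,\dots,\theta_J$ so that the open intervals with centers $\theta_j$ and radii $\delta/\Lambda_{\theta_j}$ cover $[-\frac\pi2,\frac\pi2]$. Put $\Lambda=\max_j\Lambda_{\theta_j}$ and
\begin{multline*}
t_n(\bv g,\bv w)=e^{-\delta(\|\bv g\|_1+\|\bv w\|_1)}\\
\times\min_j\prod_{i=1}^nq_{\theta_j}(w_i|g_i\cos\theta_j+w_i\sin\theta_j).
\end{multline*}
By (\ref{test}) and the law of large numbers in mean,
\begin{multline*}
\liminf_n\tfrac1n\E\log t_n(\bv G_k,\bv W_k)\\
\ge-h(W|G)-\delta(1+\E|G|+\E|W|).
\end{multline*}
For small $\delta$, this gives (a).

For (b), let $\theta=\arctan c$, and choose $j$ with $|\theta-\theta_j|<\delta/\Lambda_{\theta_j}$. In the conditioning argument of the $i$th factor of the $j$th product, replace $\theta_j$ by $\theta$. This changes the logarithm of that factor by at most $\delta(|g_i|+|w_i|)$. If $\bv g=\bv s-c\bv w$, the new argument is $s_i\cos\theta$. Hence (b) holds with $F(\bv w)=\prod_iq_{\theta_j}(w_i|s_i\cos\theta)$.\hfill$\square$

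\section{Proof of Lemma \ref{l3}}\label{a3}
Put $d=n-K-2$, and let $v_d=\pi^{d/2}/\Gamma(\frac d2+1)$ be the volume of the unit ball in $\R^d$. Write $\bv u=\bv u_L+\bv u_\perp$, and assume that $r=|\bv u_\perp|>0$. We show that, for every $\bv x$,
\begin{equation}\label{point}
\E\,t_n(O\bv x,\bv y-O\bv u)\le\frac{e^\Lambda n^{K+2}}{v_dr^d}.
\end{equation}

Write $\bv x=c\bv u_\perp+\bv x'$ with $\bv x'\perp\bv u_\perp$. Choose a subspace $L'$ of dimension $K+1$ that contains $L$ and $\bv x'$ and is orthogonal to $\bv u_\perp$. Condition further on the restriction of $O$ to $L'$. Then $\boldsymbol\Theta=O\bv u_\perp$ is uniform on a sphere of radius $r$ in a subspace of dimension $d+1$.

Let $\bv w=\bv y-O\bv u_L-\boldsymbol\Theta$. The vector
\[
\bv s:=O\bv x+c\bv w=O\bv x'+c(\bv y-O\bv u_L)
\]
is fixed by the conditioning. By Lemma \ref{l2}(b), $t_n(O\bv x,\bv w)\le F(\bv w)$ for a fixed density $F$.

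Let $\boldsymbol\xi$ be an independent standard Gaussian vector in $\R^n$. Since $\E\|\boldsymbol\xi/n\|_1\le1$, the Lipschitz bound and Jensen's inequality give
\[
F(\bv w)\le e^\Lambda\,\E_{\boldsymbol\xi}F(\bv w-\boldsymbol\xi/n).
\]
As $F$ integrates to one, $\E F(\bv w)$ is at most $e^\Lambda$ times the supremum of the density of $\boldsymbol\Theta+\boldsymbol\xi/n$.

A ball of radius $a<r$ meets the sphere in a cap whose angular radius $\varphi$ is less than $\frac\pi2$ and satisfies $\sin\varphi\le a/r$. The normalized measure of this cap is at most $\sin^d\varphi$. To see this, substitute $\sin\tau=\sin\varphi\sin\tau'$ in $\int_0^\varphi\sin^{d-1}\tau\,d\tau$ and use $\cos\tau\ge\cos\tau'$. Thus
\[
\Pr\{|\boldsymbol\Theta-\bv z|\le a\}\le(a/r)^d
\]
for all $\bv z\in\R^n$ and $a>0$. The density of $\boldsymbol\Theta+\boldsymbol\xi/n$ at $\bv z$ is therefore
\begin{align*}
&\Big(\frac{n^2}{2\pi}\Big)^{n/2}\int_0^\infty\Pr\Big\{|\boldsymbol\Theta-\bv z|^2\le\frac{2\tau}{n^2}\Big\}e^{-\tau}d\tau\\
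&\qquad\le\Big(\frac{n^2}{2\pi}\Big)^{(n-d)/2}\frac1{v_dr^d}\le\frac{n^{K+2}}{v_dr^d}.
\end{align*}
This proves (\ref{point}).

The right side of (\ref{point}) does not depend on $\bv x$, so the kernel $\nu$ integrates out. Finally, $L^\perp$ has dimension $d+2$, and $(d+2)v_{d+2}=2\pi v_d$. In polar coordinates on $L^\perp$,
\begin{align*}
\int\frac{e^{-|\bv u|^2/n}}{v_d|\bv u_\perp|^d}\,d\bv u&=(\pi n)^{K/2}\,2\pi\int_0^\infty re^{-r^2/n}dr\\
&=(\pi n)^{K/2+1},
\end{align*}
which gives (\ref{rot}).\hfill$\square$

\end{document}
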